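# Minimum-violation Motion Planning for One Dubins Car Is Undecidable in Semialgebraic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the smallest rule violation with which a vehicle can reach its goal is computable. We show that it is not, even approximately, for a single Dubins car in a fixed planar environment. The environment consists of finitely many bounded open semialgebraic regions, some with curved boundaries. Rules observe only which regions contain a reference point of the car, placed at any fixed rational distance $a>0$ ahead of the rear axle. There is a constant $\lambda_0>0$ such that no algorithm, given one safety rule as a finite automaton, can distinguish two cases: the rule can be obeyed with positive clearance, or every trajectory to the goal has level of unsafety at least $\lambda_0$. In a second such environment, the same holds for one fixed temporal logic rule, with the initial state as the only input. Anytime planners for this class of problems therefore admit no stopping test that guarantees near-optimality. The proof builds a slalom in which the only way to avoid falling behind is to simulate a counter machine.

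## I. Introduction

An autonomous vehicle that breaks a rule of the road should do so only when it has to, and by no more than is needed. Minimum-violation planning makes this requirement precise. Rules are given as automata or temporal logic formulas, and a trajectory is charged for the time that must be erased from it before it satisfies them. Reyes Castro et al. [1], building on [2], formulated this problem for continuous systems, proposed a sampling-based algorithm and applied it to a Dubins car. Later work has developed other specification languages and lexicographic planners [3]–[5].

The guarantees sought in [1] and [3] are asymptotic. They do not say when the planner may stop, or whether a violation that remains is necessary. The implementation in [1] stops once the level of unsafety changes little between iterations. It is natural to ask whether a better algorithm could stop with a guarantee.

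Classical results give some reason to hope so. Holonomic planning among semialgebraic obstacles is decidable [6], and planning in an open free space for a car that can reverse reduces to it [7]. For the forward-only Dubins car [8], Fortune and Wilfong [9] decide reachability for a point among polygons. The known lower bounds for that setting are NP-hardness results [10], [11]; see [12] for a survey.

Undecidability is known for smooth flows, piecewise-constant systems and hybrid automata [13]–[15], including under a robust semantics [16], and for optical and frictional systems [17], [18]. In these results the dynamics or the mechanism is designed to compute. Here the dynamics is prescribed, the regions exert no force, and the driver may choose any steering input at any time. We are not aware of an earlier undecidability result for a single car.

In this paper, we prove that the minimum level of unsafety of one Dubins car cannot be approximated to within a fixed additive error (Thm. 13). The environment is fixed and semialgebraic, and there is a single rule. The positive instances have solutions with clearance, so they involve no exact contacts or passages of zero width. The result also holds for a fixed temporal logic rule and a variable initial state (Thm. 14).

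The proof rests on a familiar feature of slalom racing: being late at one gate makes one later at the next. We store a number in the lateral position of the car's turning center and shape the gates so that they update it. Any steering that corrupts the number makes the car late, and lateness grows geometrically. The simulation of counters by rational maps of one variable follows an idea of Kurganskyy, Potapov and Sancho-Caparrini [19]. The new step is to force a freely steered car to carry out such a simulation using only open regions.

The result has three restrictions. The regions have curved boundaries. The reference point lies ahead of the rear axle, so labels depend on the heading as well as on the axle position, as the formulation in [1] allows. Finally, the model is exact: we do not claim that the negative instances survive a perturbation of the steering limit or the regions. Robustness of that kind underlies the positive results in [20], [21].

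Sec. II fixes notation and Sec. III states the decision problem. Sec. IV constructs the environment and the rule. Sec. V proves the theorems and their consequences.

## II. Preliminaries

### A. The Car and Its Environment

The state is $z=(p,\theta)\in\mathbb R^2\times S^1$, where $p$ is the midpoint of the rear axle. Put $T=(\cos\theta,\sin\theta)$ and $N=(-\sin\theta,\cos\theta)$. The dynamics is
$$\dot p=T,\qquad \dot\theta=u,\qquad |u|\le1, \tag{1}$$
with $u$ measurable.

Fix a rational $a>0$. The *reference point* is $y=p+aT$. Its velocity is $T+auN$, so its speed is at most $\rho=\sqrt{1+a^2}$.

The left and right *turning centers* are $c^\sigma=p+\sigma N$ for $\sigma=+1$ and $\sigma=-1$. Any ordered pair of points at distance $2$ is the pair of centers of exactly one state. Differentiation gives the classical identity
$$\dot c^{\,\sigma}=(1-\sigma u)\,T. \tag{2}$$
A turning center can thus stand still or move along the heading, but never against it.

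A set or map is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. By the Tarski–Seidenberg theorem, quantifiers and real algebraic constants may also be used.

**Definition 1 (Environment).** An environment is a finite family $\Pi$ of bounded open semialgebraic subsets of $\mathbb R^2$, called regions, together with a closed disc called the goal. The label of a state is the set of regions that contain $y$.

As in [1], we consider trajectories whose label changes finitely often. Ignoring isolated instants, such a trajectory produces a word $\ell_0\ldots\ell_n$ over $2^\Pi$, in which the letter $\ell_i$ lasts for a time $d_i>0$. Every trajectory made of finitely many circular arcs and segments has this property.

### B. Rules and Level of Unsafety

A *rule* is a non-deterministic finite automaton over $2^\Pi$, or a formula of Linear Temporal Logic (LTL) without the next operator, interpreted over finite words. The empty word is always accepted. The automata of [1] read pairs of consecutive labels; we only need single labels.

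The weak until $\varphi\,\mathsf W\,\psi$ means that $\varphi$ holds until $\psi$ does, or to the end of the word. All rules constructed below have prefix-closed languages, so they are safety rules in the strict sense.

**Definition 2 (Level of Unsafety [1]).** The level of unsafety of a trajectory is the minimum of $\sum_{i\in I}d_i$ over all index sets $I$ such that erasing the letters indexed by $I$ leaves an accepted word. Given an initial state, $\lambda^*$ is the infimum of this quantity over all trajectories that end with $y$ in the goal.

### C. Scalar Programs

**Definition 3 (Scalar Program).** An *instruction* is a pair $(J,f)$, where $f:\mathbb R\to\mathbb R$ is a semialgebraic $C^1$ map and $J$ is one of $\mathbb R$, $(-\infty,3/4)$ and $(3/4,\infty)$. A *program* is a finite directed graph whose edges carry instructions. It has an initial vertex and a final vertex, the latter with no outgoing edges.

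Given $s_0$, a path from the initial to the final vertex with instructions $(J_k,f_k)$ defines values $s_{k+1}=f_k(s_k)$. The path is an *exact run* if $s_k\in J_k$ on every edge. It is an *approximate run* if $\operatorname{dist}(s_k,J_k)\le1/5$ on every edge.

We use two theorems of Minsky [22]. It is undecidable whether a given two-counter machine halts from counters $(0,0)$. There is also a fixed two-counter machine for which halting from $(i,0)$, given $i$, is undecidable.

**Lemma 4.** For every $\eta>0$ there is a finite set of instructions, all satisfying $|f'-1|\le\eta$, with the following property. From a two-counter machine $M$ one can compute a program over this set such that, for $s_0=2^{-i}$:

1. if $M$ halts from $(i,0)$, there is an exact run with all values in $[0,2]$;
2. if there is an approximate run, $M$ halts from $(i,0)$.

*Proof.* First ignore the derivative bound. Store the counters $(i,j)$ as $s=1/n$, where $n=2^i3^j$. The maps $s/2$, $s/3$, $2s$ and $3s$ increment and decrement them. For zero tests it suffices to read $n \bmod 6$ without losing $n$. We use the maps
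$$F_1(s)=\frac{s}{1-s^2/10},\qquad F_2(s)=\frac{s}{1-s},\qquad F_3(s)=10\Big(1-\frac1s\Big)$$
on $[0,1]$, $[0,3/4]$ and $[1,2]$ respectively, each extended to $\mathbb R$ by its tangent lines at the endpoints.

Applying $F_1$ makes $1/s=n-1/(10n)$. While $s<3/4$, apply $F_2$, which lowers $1/s$ by one, and count these applications modulo $6$ in the graph. After exactly $n-1$ of them, $1/s=1-1/(10n)$ and the test $s>3/4$ succeeds. Then $F_3$ restores $s=1/n$.

All values lie in $[0,10/9]$. Every tested value is at most $10/19$ or greater than $1$, so it is more than $1/5$ away from $3/4$. The graph branches only at these tests. By induction, an approximate run therefore follows the computation of $M$.

Each map $f$ used so far satisfies $1/\Lambda\le f'\le\Lambda$ for some $\Lambda$. Put $f_t=(1-t)\,\mathrm{id}+tf$, and replace an edge applying $f$ by $K$ edges applying $f_{(l+1)/K}\circ f_{l/K}^{-1}$ for $0\le l<K$. These maps are semialgebraic, and their derivatives differ from $1$ by at most $\Lambda^2/K$. The intermediate values lie between $s$ and $f(s)$. Taking $K\ge\Lambda^2/\eta$ completes the proof. ∎

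## III. Problem Formulation

Sampling-based planners are only expected to find solutions that have room around them. We therefore require such room in the positive instances.

**Definition 5 (Clearance).** A rule can be *obeyed with clearance* if there are $\nu>0$ and a trajectory from the initial state, with $|u|\le1-\nu$, that has the following property. Every trajectory of the same duration whose reference point stays within $\nu$ of its reference point ends in the goal and produces an accepted word.

In particular, $\lambda^*=0$ in this case.

**Problem 6.** Fix an environment and a constant $\lambda_0>0$. Given a rule and an initial state for which one of the following holds, decide which:

- **(Y)** the rule can be obeyed with clearance;
- **(N)** $\lambda^*\ge\lambda_0$.

This asks for less than minimum-violation planning does. There is one priority class, there is no travel-time objective, and no trajectory has to be returned.

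## IV. Construction

We first define a closed slalom and show that the lanes around it control the heading. We then introduce lateness and the coordinates in which gates are drawn. Finally, we assemble the environment and the rule.

### A. The Nominal Slalom

Choose an integer $m$ and rational multiples $\alpha,\beta$ of $\pi$ such that
$$\arctan(1/a)<\beta<\alpha<\pi/2,\qquad \alpha-\beta=\pi/m. \tag{3}$$
Let $(\sigma_j,\alpha_j)$ be $(+1,\alpha)$ for even $j$ and $(-1,\beta)$ for odd $j$. Let $o_j$ be the point with polar angle $j\pi/m$ and radius $2\sin\alpha_{j+1}/\sin(\pi/m)$. These are $2m$ distinct points, indexed modulo $2m$.

The origin and two consecutive points form a triangle with angles $\pi/m$, $\pi-\alpha$ and $\beta$, and $|o_{j+1}-o_j|=2$. The unit circles about consecutive points are therefore tangent.

The *nominal slalom* follows the circle about $o_j$ with $u=\sigma_j$ for time $2\alpha_j$, from one point of tangency to the next. It is closed and invariant under rotation by $2\pi/m$. We use the following notation for its $j$th arc:

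- $z_j$ is its first state, and $y_j$ is the reference point of $z_j$;
- $Z_j$ is its set of states, and $Y_j$ is the corresponding set of reference points;
- $e_j$ and $n_j$ are the values of $T$ and $N$ at its midpoint.

The set $Y_j$ is an arc of radius $\rho$ about $o_j$, with distinct endpoints $y_j$ and $y_{j+1}$.

**Lemma 7.** For every $r>0$ there is $\delta_0>0$ with the following property. Suppose a trajectory starts within $\delta_0$ of $z_0$, and there are times $0=t_0<\dots<t_n$ such that $|y(t_j)-y_j|\le\delta_0$ and $\operatorname{dist}(y(t),Y_j)\le\delta_0$ on $[t_j,t_{j+1}]$. Then $z(t_j)$ is within $r$ of $z_j$, and $z(t)$ is within $r$ of $Z_j$ on $[t_j,t_{j+1}]$.

*Proof.* Take $\delta_0=w^2$ with $w$ small. All implied constants depend only on the nominal slalom.

On $[t_j,t_{j+1}]$ put $q=|p-o_j|^2-1$. Expanding $|y-o_j|^2$ gives
$$a\dot q+q=|y-o_j|^2-\rho^2=O(w^2).$$
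Hence $|q(t)|\le e^{-(t-t_j)/a}|q(t_j)|+O(w^2)$.

Project $y$ radially onto the circle containing $Y_j$. Let $\theta_j(y)$ be the heading of the state that has this reference point and has $c^{\sigma_j}=o_j$. Put $\omega=\theta-\theta_j(y)$. At that state $p-o_j=-\sigma_jN$, and $\partial p/\partial\theta=-aN$ for fixed $y$. Therefore
$$q=2\sigma_ja\,\omega+O(w^2)\qquad\text{whenever }|\omega|\le2w.$$

Suppose $|\omega(t_j)|\le w$, which holds for $j=0$. As long as $|\omega|\le2w$, we obtain
$$|\omega(t)|\le e^{-(t-t_j)/a}\,w+O(w^2).$$
For small $w$, it follows that $|\omega|$ never reaches $2w$ on this interval.

Since $y_j\ne y_{j+1}$ and $|\dot y|\le\rho$, the interval has length at least some constant $\tau>0$. Replacing $\theta_j$ by $\theta_{j+1}$ at its end changes $\omega$ by $O(w^2)$, because the two functions agree at $y_{j+1}$. The next interval thus starts with $|\omega|\le e^{-\tau/a}w+O(w^2)\le w$. By induction, all the distances in the conclusion are $O(w)$. ∎

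### B. Lateness and Gate Coordinates

*Step* $k$ of the slalom consists of arcs $2k$ and $2k+1$, and it will execute one instruction. We describe step $0$. The other steps are its rotated copies.

Call a semialgebraic $C^1$ map $f:\mathbb R\to\mathbb R$ *$\eta$-flat* if $|f(0)|\le\eta$ and $|f'-1|\le\eta$. For small $\eta$, such an $f$, and $s$ in a fixed small interval about $0$, define
$$b_0(s)=o_0+s\,n_0,\qquad b_2(s)=o_2+f(s)\,n_2.$$
Let $b_1(s)$ be the point near $o_1$ at distance $2$ from both. It depends analytically on these two points, because the angle at $o_1$ between $o_0$ and $o_2$ is $2\beta\in(0,\pi)$.

For $j=1,2$, let $\zeta_j(s)$ be the state with turning centers $b_{j-1}(s)$ and $b_j(s)$, where the center with even index is the left one. A car turning about $b_0(s)$ can switch steering at $\zeta_1(s)$ and again at $\zeta_2(s)$. It then turns about $b_2(s)$, so the stored number has changed from $s$ to $f(s)$.

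We compute the derivatives of these curves for $f=\mathrm{id}$ and $s=0$. Let $T,N$ be the frame at $z_j$, and put $\sigma=\sigma_{j-1}$. For $i\in\{j-1,j\}$,
$$\langle e_i,T\rangle=\cos\alpha_i,\qquad n_i=\cos\alpha_i\,N+\sigma\sin\alpha_i\,T.$$
Differentiating the two distance constraints shows that $\langle b_1',N\rangle=\cos\alpha$ at both $z_1$ and $z_2$. Hence $b_1'=(\cos\alpha/\cos\beta)\,n_1$, and
$$b_i'=\cos\alpha\,(N+\sigma\tan\alpha_i\,T),\qquad i\in\{j-1,j\}. \tag{4}$$

Since $p=(c^++c^-)/2$ and $N=(c^+-c^-)/2$, along $\zeta_j$ we have
$$p'=\cos\alpha\Big(N+\sigma\,\frac{\tan\alpha_{j-1}+\tan\alpha_j}{2}\,T\Big),\qquad \theta'=\cos\alpha\,\frac{\tan\alpha_j-\tan\alpha_{j-1}}{2}.$$
Let $v_j=T+\sigma aN$ and $\bar v_j=T-\sigma aN$ be the nominal velocities of $y$ just before and just after the switch. From $y'=p'+a\theta'N$ we get
$$(y\circ\zeta_j)'=\frac{\sigma\cos\alpha}{2a}\Big[(a\tan\alpha_j+1)\,v_j+(a\tan\alpha_{j-1}-1)\,\bar v_j\Big]. \tag{5}$$
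By (3), both coefficients in the bracket are positive.

We now define two sets of coordinates.

- The *lateness* $H_j(z)$, for $j=0,1,2$, is defined by writing $c^{\sigma_j}(z)=b_j(s)+H_j\,e_j$. For even $j$ this gives $H_j=\langle c^+-o_j,e_j\rangle$, which does not depend on $f$.
- The *gate coordinates* $(\xi_j,g_j)$ of a point $y$ near $y_j$, for $j=1,2$, are defined by $y=y(\zeta_j(\xi_j))+g_j\,v_j$.

For $f=\mathrm{id}$ these are valid local coordinates, by (4) and (5). To treat other $f$, we use the uniform form of the inverse function theorem. If a $C^1$ map has an invertible derivative at a point, then all sufficiently $C^1$-close maps are invertible on fixed neighborhoods, and their inverses are $C^1$-close to its inverse.

For small $\eta$, all the functions above are therefore defined on neighborhoods that do not depend on $f$. As $\eta\to0$, they converge in $C^1$ to those of the identity, uniformly over $\eta$-flat $f$. We regard $\xi_j$ and $g_j$ also as functions of the state.

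**Lemma 8.** There are positive constants $r\le1/2$, $\eta$, $C$, $\kappa_1$ and $\kappa_2$, with $\kappa:=\kappa_1\kappa_2\ge(1+\eta)^2$, such that the following hold for every $\eta$-flat $f$.

1. If $j\in\{0,1\}$ and a trajectory stays within $r$ of $Z_j$ on $[t,t']$, then
$$|c^{\sigma_j}(t')-c^{\sigma_j}(t)|\le C\,\big(H_j(t')-H_j(t)\big).$$
2. If $j\in\{1,2\}$ and $z$ is within $r$ of $z_j$, then $\dot g_j>0$ at $z$ under $u=\sigma_{j-1}$. If also $g_j(z)\ge0$ and $H_{j-1}(z)\ge0$, then
$$H_j(z)\ge\kappa_jH_{j-1}(z),\qquad |z-\zeta_j(\xi_j(z))|\le C\,H_j(z).$$

*Proof.* (1) For $f=\mathrm{id}$, the gradient of $H_j$ with respect to the center equals $e_j$ at $o_j$, since $b_j'$ is parallel to $n_j$. On $Z_j$ we have $\langle e_j,T\rangle\ge\cos\alpha$. For small $r$ and $\eta$, (2) therefore gives $\dot H_j\ge\frac12\cos\alpha\,|\dot c^{\,\sigma_j}|$. Integrating proves the claim.

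(2) First take $f=\mathrm{id}$ and $z=z_j$. Let $X$ and $\bar X$ be the vector fields (1) with $u=\sigma_{j-1}$ and $u=\sigma_j$. Put
$$\mu_j=\frac{a\tan\alpha_j+1}{a\tan\alpha_{j-1}-1}>0.$$
The definitions, (2) and (5) give the following directional derivatives.

| | $\zeta_j'$ | $X$ | $\bar X$ |
|---|---|---|---|
| $dg_j$ | $0$ | $1$ | $-\mu_j$ |
| $dH_{j-1}$ | $0$ | $0$ | $2\cos\alpha_{j-1}$ |
| $dH_j$ | $0$ | $2\cos\alpha_j$ | $0$ |

Since $d\xi_j(\zeta_j')=1$, the three vectors form a basis, and $(\xi_j,g_j,H_{j-1})$ are local coordinates on the state space. The table also shows that
$$dH_j=2\cos\alpha_j\,dg_j+A_j\,dH_{j-1},\qquad A_j=\mu_j\frac{\cos\alpha_j}{\cos\alpha_{j-1}}.$$
Moreover,
$$A_1A_2=\frac{(a\tan\alpha+1)(a\tan\beta+1)}{(a\tan\alpha-1)(a\tan\beta-1)}>1.$$
Choose $0<\kappa_j<A_j$ with $\kappa_1\kappa_2>1$.

By the uniform inverse function theorem, there is a box about the origin on which these coordinates are valid for all $\eta$-flat $f$, once $\eta$ is small. Shrinking the box and $\eta$, we may assume that on it
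$$\frac{\partial H_j}{\partial g_j}\ge\cos\alpha_j,\qquad \frac{\partial H_j}{\partial H_{j-1}}\ge\kappa_j,\qquad dg_j(X)>0,$$
and that the inverse coordinate map is uniformly Lipschitz. For small $r$ and $\eta$, the $r$-ball about $z_j$ is mapped into the box.

The state with coordinates $(\xi,0,0)$ is $\zeta_j(\xi)$, where $H_j=0$. Integrating along the segment from $(\xi_j,0,0)$ to $(\xi_j,g_j,H_{j-1})$ gives
$$H_j\ge g_j\cos\alpha_j+\kappa_jH_{j-1}.$$
This yields the first inequality. The Lipschitz bound on the inverse yields the second. Finally, decrease $\eta$ until $(1+\eta)^2\le\kappa$. ∎

### C. The Environment and the Rule

Fix the constants of Lemma 8. Fix also a bound $B>0$ and a finite set of instructions with $|f'-1|\le\eta$ that contains the idle instruction $(\mathbb R,\mathrm{id})$. We choose three more constants, in order.

First, choose a rational $\delta\in(0,1)$ such that $2\delta\le\delta_0$, with $\delta_0$ from Lemma 7. We also require that the $\delta$-discs about consecutive points $y_j$ are disjoint and lie in the domains of the gate coordinates.

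Second, choose a rational $\varepsilon>0$ such that every scaled map $f^\varepsilon(s)=\varepsilon f(s/\varepsilon)$ is $\eta$-flat. We also take $\varepsilon B$ to be a sufficiently small fraction of $\min(\delta,r)$, as needed in Lemma 11.

Third, choose a large integer $D$, specified in Lemma 12. Put $\lambda_0=\delta/\rho$.

**Definition 9 (Slalom Environment).** The regions are the following.

- The *lanes* $L_j=\{y:\operatorname{dist}(y,Y_j)<\delta\}$.
- For each instruction $(J,f)$, its first and second *gates* in step $0$,
$$\{y:\ |y-y_j|<\delta,\ \ g_j(y)>0,\ \ \xi_j(y)\in\varepsilon J\},\qquad j=1,2,$$
where the gate coordinates are those of $f^\varepsilon$. Its gates in step $k$ are the rotations of these by $2\pi k/m$.

The goal is a closed disc at distance at least $1$ from all lanes. For $s_0\in[0,B]$, the initial state $z_{\rm init}(s_0)$ is $z_0$ translated by $\varepsilon s_0n_0$.

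All regions are bounded, open and semialgebraic. Each gate lies in both adjacent lanes, and consecutive gates are disjoint. Gates of different instructions may overlap.

**Definition 10 (Rule $\mathcal A_P$).** Given a program $P$, append $D$ idle edges to its final vertex and call the last vertex the *end*. The automaton $\mathcal A_P$ has states $(v,k)$ and $(e,k)$, for vertices $v$, edges $e$ and $k\in\mathbb Z/m$. It starts at the initial vertex with $k=0$, and all states are accepting. Its transitions are as follows.

- State $(v,k)$ loops on letters containing $L_{2k}$. For each edge $e$ leaving $v$, it may move to $(e,k)$ on a letter containing the first gate of $e$ in step $k$.
- State $(e,k)$ loops on letters containing $L_{2k+1}$. If $e$ leads to $v'$, it may move to $(v',k+1)$ on a letter containing the second gate of $e$ in step $k$.
- The states of the end vertex loop on every letter.

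The rule thus forbids leaving the lanes before the gates of a complete path have been visited in order.

## V. Analysis

We show that exact runs yield safe trajectories and that nearly safe trajectories yield approximate runs. In both lemmas, the rule is $\mathcal A_P$ and the initial state is $z_{\rm init}(s_0)$.

**Lemma 11.** If $P$ has an exact run from $s_0$ with values in $[0,B]$, then the rule can be obeyed with clearance.

*Proof.* Extend the run by the idle edges, and let $G_1,G_2,\ldots$ be its gates. Say that a trajectory *drives the course* if there are times $0=t_0<t_1<\cdots$ such that
$$y(t_j)\in G_j\quad(j\ge1),\qquad y([t_j,t_{j+1}])\subset L_j.$$
This condition is open in the uniform norm on $y$.

It also implies acceptance. Move each $t_j$ with $j\ge1$ slightly, so that the label is constant near it. The letters at these times are distinct, because consecutive gates are disjoint. The remaining letters before the last gate contain the required lanes.

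Consider the trajectory that alternates $u=1$ and $u=-1$, switching in step $k$ at the rotated copies of $\zeta_1(\varepsilon s_k)$ and $\zeta_2(\varepsilon s_k)$, formed with $f_k^\varepsilon$. Its left centers are $o_{2k}+\varepsilon s_kn_{2k}$. Each of its arcs is therefore within $O(\varepsilon B)$ of the nominal arc, uniformly in $k$. By the choice of $\varepsilon$, it stays in the lanes, and its $j$th switch occurs within $r$ of $z_j$ with $|y-y_j|<\delta$. At each switch in step $k$ we have $g_j=0$ and $\xi_j=\varepsilon s_k\in\varepsilon J_k$.

Now switch when $g_j=\gamma$ instead. By Lemma 8(2), $g_j$ crosses zero transversally along the incoming arc. The implicit function theorem, applied to the finitely many switches in turn, shows that the new switching times and states exist and are continuous in $\gamma$ at $0$. For small $\gamma>0$, the resulting trajectory drives the course.

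Continue it along arcs and segments until $y$ reaches the center of the goal. Multiplying its control by a constant slightly below $1$ changes it uniformly little. By openness, the result satisfies Definition 5. ∎

**Lemma 12.** For a sufficiently large $D$, independent of $P$ and $s_0$, the following holds. If some trajectory to the goal has level of unsafety less than $\lambda_0$, then $P$ has an approximate run from $s_0$. This remains true if further regions inside the lanes are added to the environment.

*Proof.* Erase letters of total duration less than $\lambda_0$ so that the remaining word is accepted.

*The car follows the slalom.* The last letter of the original word is empty and lasts at least $1/\rho>\lambda_0$, so it is not erased. The automaton can read it only at the end vertex. An accepting run therefore follows a complete path, with instructions $(J_k,f_k)$ for $0\le k<n+D$, of which the last $D$ are idle.

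Choose a time $t_j$ within the letter read at the $j$th gate transition, and put $t_0=0$. Erasing letters cannot create a visit to a gate, so $y(t_j)$ lies in that gate.

On $[t_j,t_{j+1}]$, the point $y$ lies in $L_j$ at both endpoints and at all other times outside a set of measure less than $\lambda_0$. Its distance from $Y_j$ is thus at most $\delta+\rho\lambda_0=2\delta$ throughout. By Lemma 7, the state is within $r$ of the nominal slalom on every arc and at every gate, so Lemma 8 applies.

*Lateness grows.* Write
$$c^+(t_{2k})=o_{2k}+x_k\,n_{2k}+h_k\,e_{2k}.$$
Then $x_0=\varepsilon s_0$, $h_0=0$ and $|h_k|\le2r\le1$.

Consider step $k$, rotated to step $0$, and assume $h_k\ge0$. Let $z^1=z(t_{2k+1})$ and $z^2=z(t_{2k+2})$. Lemma 8 gives, in turn,
$$H_0(z^1)\ge h_k,\quad H_1(z^1)\ge\kappa_1H_0(z^1),\quad H_1(z^2)\ge H_1(z^1),\quad h_{k+1}\ge\kappa_2H_1(z^2).$$
By induction, all these quantities are non-negative and $O(h_{k+1})$, and
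$$h_{k+1}\ge\kappa h_k. \tag{6}$$

*Lateness bounds the error.* Put $\xi=\xi_1(z^1)$ and $\xi'=\xi_2(z^2)$. Both lie in $\varepsilon J_k$. By Lemma 8(1), the relevant center moves by $O(h_{k+1})$ on each of the two arcs. By Lemma 8(2), the states $z^1$ and $z^2$ are within $O(h_{k+1})$ of $\zeta_1(\xi)$ and $\zeta_2(\xi')$. Comparing centers shows that
$$|x_k-\xi|,\qquad |b_1(\xi)-b_1(\xi')|,\qquad |x_{k+1}-f_k^\varepsilon(\xi')|$$
are all $O(h_{k+1})$. The curve $b_1$ has a uniformly Lipschitz inverse, so $|\xi-\xi'|=O(h_{k+1})$ as well. Hence, for a constant $C_1$ independent of the program and the trajectory,
$$|x_{k+1}-f_k^\varepsilon(x_k)|\le C_1h_{k+1},\qquad \operatorname{dist}(x_k,\varepsilon J_k)\le C_1h_{k+1}. \tag{7}$$

Let $s_{k+1}=f_k(s_k)$ be the exact values along the same path, and put $E_k=|x_k-\varepsilon s_k|$. Then $E_0=0$ and
$$E_{k+1}\le(1+\eta)E_k+C_1h_{k+1}\le\sqrt\kappa\,E_k+C_1h_{k+1}.$$
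By (6) and induction, $E_k\le C_2h_k$, where $C_2=C_1/(1-\kappa^{-1/2})$.

*The error is small.* For $k\le n$, (6) gives $h_k\le\kappa^{-D}h_{n+D}\le\kappa^{-D}$. Together with (7), this implies
$$\operatorname{dist}(s_k,J_k)\le(C_1+C_2)\,\kappa^{-D}/\varepsilon\qquad(k<n).$$
Choose $D$ so that the right side is at most $1/5$. The first $n$ edges then form an approximate run. ∎

**Theorem 13.** For every rational $a>0$, there are an environment as in Definition 1, an initial state and a constant $\lambda_0>0$ with the following property. From a two-counter machine $M$ one can compute a finite automaton with a prefix-closed language such that (Y) holds if $M$ halts from $(0,0)$, and (N) holds otherwise. In particular, Problem 6 is undecidable with the rule as its only input.

*Proof.* Take $\eta$ from Lemma 8, and take the instructions of Lemma 4 together with the idle instruction. Build the environment with $B=2$, and start at $z_{\rm init}(1)$. None of these choices depends on $M$.

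Given $M$, compute its program $P$ and the rule $\mathcal A_P$. If $M$ halts, Lemmas 4 and 11 give (Y). Otherwise $P$ has no approximate run, and Lemma 12 gives (N). ∎

Automata can keep track of a control state in ways that LTL formulas cannot. To obtain the result for LTL, we let the car display the control state by its lateral position.

**Theorem 14.** For every rational $a>0$, there are an environment as in Definition 1, a constant $\lambda_0>0$ and one prefix-closed LTL rule without the next operator for which Problem 6 is undecidable with the initial state as its only input. The initial states have a common heading and algebraic positions.

*Proof.* Take a machine for which halting from $(i,0)$ is undecidable, and number the vertices of its program $1,\dots,V$. Replace each vertex $v$ by a path of two edges, with instructions $(\mathbb R,s+3v)$ and $(\mathbb R,s-3v)$. Call the vertex between them the *midpoint* of $v$, and call the new program $P$.

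The exact and approximate runs of $P$ correspond to those of the original program. In the exact run of Lemma 4, the value lies in $[3v,3v+2]$ at the midpoint of $v$, and in $[0,2]$ at every vertex that is not a midpoint. We use the construction of Sec. IV-C with $B=3V+2$ and the initial states $z_{\rm init}(2^{-i})$.

*Markers.* Define *exit segments* as the paths of $y$ when the car drives straight from the states $z_{2k}$ for a fixed time. Choose this time so that their far ends lie on no $Y_j$.

Since the centers $o_j$ are distinct, there is an algebraic point $y^\circ\in Y_0$ that lies on no other arc $Y_j$ and on no exit segment, and satisfies $\langle y^\circ-o_0,n_0\rangle\ne0$. Near $y^\circ$, the equation $|y-o_0-Sn_0|=\rho$ determines a continuous semialgebraic function $S(y)$ with $S(y^\circ)=0$. On a left turn about $o_0+sn_0$ with $s$ small, $S$ is constantly equal to $s$.

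Take $\delta$ so small that $S$ is defined on the closed $\delta$-disc about $y^\circ$. Require also that $y^\circ$ is more than $3\delta$ from the other arcs and the exit segments, and that the far ends of these segments are more than $3\delta$ from all arcs. Add the regions
$$M_{v,0}=\{y:\ |y-y^\circ|<\delta,\ \ 3v-\tfrac12<S(y)/\varepsilon<3v+\tfrac52\}\subset L_0$$
and their rotations $M_{v,k}$ by $2\pi k/m$.

*The formula.* Consider a path of $l$ edges in $P$, extended by its idle edges, that starts in step $k$ and has gates $G_{2k+1},\dots,G_{2k+2l}$. Associate with it the formula
$$L_{2k}\,\mathsf W\,\Big(G_{2k+1}\wedge\big(L_{2k+1}\,\mathsf W\,(\cdots(G_{2k+2l}\wedge\chi)\cdots)\big)\Big).$$
Here $\chi=L_{2k+2l}\,\mathsf W\,M_{v',k+l}$ if the path stops at the midpoint of $v'$, and $\chi=\mathrm{true}$ if it stops at the end vertex.

Let $O_{v,k}$ be the disjunction of these formulas over the finitely many paths from the midpoint of $v$ that stop on first reaching a midpoint or the end vertex. Define $O_{\rm init}$ in the same way from the initial vertex, with $k=0$. Let $\mathrm{off}$ state that $y$ is in no lane. The rule is
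$$\varphi=O_{\rm init}\wedge\Big(\Big(\bigwedge_{v,k}(M_{v,k}\to O_{v,k})\Big)\,\mathsf W\ \mathrm{off}\Big).$$
It is built from literals using $\wedge$, $\vee$ and $\mathsf W$, so its language is prefix-closed.

*Halting inputs.* Take the trajectory with $\gamma=0$ from the proof of Lemma 11. After its last gate, let it drive straight for the exit time and then proceed to the goal. For small $\varepsilon$, it has positive distance from all lanes at the end of the straight part.

Before that moment, it passes through $M_{v,k}$ on the left arc of each step congruent to $k$ that starts at the midpoint of $v$. Outside those arcs it keeps a positive distance from $M_{v,k}$. Every sufficiently close trajectory that drives the course therefore meets the same markers in the same steps, and satisfies $\varphi$. The perturbations used in Lemma 11 now give (Y).

*Non-halting inputs.* Suppose that erasing letters of total duration less than $\lambda_0$ from a trajectory to the goal leaves a word satisfying $\varphi$. The final empty letter survives, so there is a first position at which $\mathrm{off}$ holds.

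All gates and markers lie in lanes. Hence every weak until in the satisfied disjunct of $O_{\rm init}$ is fulfilled before that position. This disjunct ends at a marker, which triggers the next obligation $O_{v,k}$, and the same reasoning applies to it. The chain of obligations advances through the word, because consecutive gates are disjoint. It must therefore finish at the end vertex.

The shortened word is thus accepted by $\mathcal A_P$. By Lemmas 12 and 4, the machine halts. So (N) holds for every non-halting input. ∎

**Corollary 15.** For the environment and initial state of Thm. 13:

1. No algorithm, given a rule, halts with an estimate of $\lambda^*$ whose error is less than $\lambda_0/2$. This includes randomized algorithms that need only succeed with probability $2/3$.
2. Every recursively enumerable set of rules, none of which is satisfied by any trajectory to the goal, omits some rule with $\lambda^*\ge\lambda_0$.

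*Proof.* (1) Comparing the estimate with $\lambda_0/2$ would solve Problem 6. For a randomized algorithm, enumerate its halting coin sequences until those with outputs on one side of $\lambda_0/2$ have total probability above $1/2$. This terminates with the correct side.

(2) Otherwise, the rule computed from $M$ in Thm. 13 would belong to the set exactly when $M$ does not halt. Non-halting would then be recursively enumerable. ∎

The first statement applies to any anytime planner that can evaluate the level of unsafety of its current trajectory. Even if the planner converges, no computable sample budget or stopping test ensures an error below $\lambda_0/4$ with probability $2/3$ for all rules. The second applies to any sound, mechanically checkable way of proving that a violation is necessary, such as a computable sequence of over-approximating finite abstractions.

## VI. Conclusions

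We have shown that the minimum level of unsafety cannot be approximated by an algorithm for one Dubins car, one safety rule and a fixed semialgebraic environment, with labels read at a point ahead of the rear axle. The difficulty persists when safe trajectories are required to have clearance and unavoidable violations are bounded away from zero. It arises because a turning center cannot move against the heading, and because erasing part of a trajectory cannot supply a missed visit to a gate.

The construction uses curved gates, an offset $a>0$ and rules that demand visits. It does not settle the cases of polygonal regions, of labels that depend only on the rear-axle position, or of obstacle avoidance alone.

## References

[1] L. I. Reyes Castro, P. Chaudhari, J. Tůmová, S. Karaman, E. Frazzoli, and D. Rus. Incremental sampling-based algorithm for minimum-violation motion planning. *IEEE CDC*, 2013. arXiv:1305.1102.

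[2] J. Tůmová, G. C. Hall, S. Karaman, E. Frazzoli, and D. Rus. Least-violating control strategy synthesis with safety rules. *HSCC*, 2013.

[3] T. Wongpiromsarn, K. Slutsky, E. Frazzoli, and U. Topcu. Minimum-violation planning for autonomous systems: Theoretical and practical considerations. *ACC*, 2021. arXiv:2009.11954.

[4] P. Halder, L. Kiltz, H. Homburger, J. Reuter, and M. Althoff. Lexicographic minimum-violation motion planning using signal temporal logic. arXiv:2604.20428, 2026.

[5] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian. Multi-objective kinodynamic motion planning with asymptotic Pareto optimality. arXiv:2607.15508, 2026.

[6] J. T. Schwartz and M. Sharir. On the "piano movers" problem II. *Advances in Applied Mathematics*, 4, 1983.

[7] J.-P. Laumond, P. E. Jacobs, M. Taïx, and R. M. Murray. A motion planner for nonholonomic mobile robots. *IEEE Transactions on Robotics and Automation*, 10, 1994.

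[8] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *American Journal of Mathematics*, 79, 1957.

[9] S. Fortune and G. Wilfong. Planning constrained motion. *ACM STOC*, 1988.

[10] J. Reif and H. Wang. The complexity of the two dimensional curvature-constrained shortest-path problem. *WAFR*, 1998.

[11] D. Kirkpatrick, I. Kostitsyna, and V. Polishchuk. Hardness results for two-dimensional curvature-constrained motion planning. *CCCG*, 2011.

[12] K. Solovey. Complexity of planning. arXiv:2003.03632, 2020.

[13] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64, 1990.

[14] E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

[15] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57, 1998.

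[16] T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. *HSCC*, 2000.

[17] J. H. Reif, J. D. Tygar, and A. Yoshida. Computability and complexity of ray tracing. *Discrete & Computational Geometry*, 11, 1994.

[18] J. H. Reif and Z. Sun. On frictional mechanical systems and their computational power. *SIAM Journal on Computing*, 32, 2003.

[19] O. Kurganskyy, I. Potapov, and F. Sancho-Caparrini. Reachability problems in low-dimensional iterative maps. *International Journal of Foundations of Computer Science*, 19, 2008.

[20] M. Fränzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. *CSL*, 1999.

[21] J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. *HSCC*, 2017.

[22] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
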